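# Asymptotic Normality of a Growing Partial Quantile Regression Basis: Exact Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Kong and Mizera (2017) stated consistency and asymptotic normality of their alternative partial quantile regression (APQR) basis for a fixed number $K$ of basis functions on a fixed grid. Their criterion determines only the sum of these functions. We complete it with the partial least squares rule, which identifies the basis, and study the resulting estimator in infinite dimension with $K$ growing polynomially in the sample size $n$. Suppose that the covariance eigenvalues and slope coefficients decay regularly, as $j^{-a}$ and $j^{-b}$. Whenever $K^{(a+2)(a+2b)/a}/n\to0$, the squared error of the whole basis has exactly this order, and the error is approximately Gaussian in norm. The rate is minimax, and outside this range no estimator is uniformly consistent. A centred normal approximation for all linear contrasts holds exactly when $K^{(a+2)(a+2b+1)/a}=o(n)$. The errors may be heteroscedastic and need have no moments.

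**Keywords:** Partial quantile regression; Krylov basis; Asymptotic normality; Minimax rate; Orthogonal polynomials.

## 1 Introduction

Partial least squares (PLS) uses the response to choose the directions on which a covariate is projected (Wold, 1975; Helland, 1988). For functional covariates it was developed by Preda and Saporta (2005) and Delaigle and Hall (2012), and it often needs far fewer directions than the functional principal component (fPC) basis. Since these directions are plotted and interpreted, one would like to know how many can be estimated and how their errors are distributed.

We study these questions for regression quantiles (Koenker and Bassett, 1978). For a fixed $\tau\in(0,1)$, the model is

$$Q_\tau(y\mid x,z)=x^T\beta+\int_0^1z(t)\gamma(t)\,dt,\tag{1}$$

where $x\in\mathbb R^p$ has first coordinate one and $z$ is a random element of $L_2[0,1]$.

Much is known about the slope $\gamma$. Kato (2012) obtained minimax rates with the fPC basis, extending Hall and Horowitz (2007), and Sang, Shang and Du (2022) developed inference for a penalized estimator. A supervised basis, partial quantile regression (PQR), was proposed by Yu, Kong and Mizera (2016). Their APQR formulation (Yu, Kong and Mizera, 2017) comes with consistency and normality statements for the basis itself, their Theorems 4.5 and 4.6. These fix the number $K$ of basis functions and the grid. Moreover, their identifiability and nonsingularity hypotheses can hold only when $K=1$; see Section 4.

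Theory for a growing basis is limited even for least squares. Delaigle and Hall (2012) expand the non-orthogonal power basis. Their conditions for growing $K$ involve the smallest eigenvalue of a Hankel moment matrix, and such matrices are exponentially ill-conditioned. Babii, Carrasco and Tsafack (2024) allow polynomially many components, but study the slope rather than the basis. Ding and Trogdon (2024) develop perturbation theory for orthogonal polynomials of growing degree near measures with a regular density, whereas the spectral measure of a functional covariate is purely atomic.

In this article we give an identified version of APQR. We determine its exact rate, its Gaussian approximation, and the largest orders of $K$ for which these hold. To our knowledge the rate and the thresholds have not been obtained before, either for quantiles or for ordinary functional PLS. The proofs avoid moment matrices. They combine sharp bounds on discrete orthogonal polynomials with a stability bound for the basis under movement of the eigenvalues.

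Section 2 defines the population basis and Section 3 the estimator. Section 4 states the results and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Partial Functional Linear Quantile Regression

We take $Ez=0$, since the estimator below is unchanged when $z$ is shifted. Let $\Gamma$ be the covariance operator of $z$, with eigenvalues $\lambda_1>\lambda_2>\cdots$ and orthonormal eigenbasis $(e_j)$. Put $\gamma_j=\langle\gamma,e_j\rangle$, $w=\Gamma\gamma$ and $w_j=\lambda_j\gamma_j$.

The purpose of PQR is to find directions whose scores predict the conditional quantile. Given $\phi_1,\dots,\phi_k$, let $\gamma^{(k)}$ minimize $E\langle z,\gamma-g\rangle^2$ over $g$ in their span. We choose a unit vector $\phi_{k+1}$ to maximize

$$\big|\operatorname{Cov}\big(\langle z,\phi\rangle,\langle z,\gamma-\gamma^{(k)}\rangle\big)\big| .$$

This is the PLS rule applied to the functional part of the conditional quantile. The maximizer is proportional to $\Gamma(\gamma-\gamma^{(k)})$, which is orthogonal to $\phi_1,\dots,\phi_k$.

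Write $\Phi(A,v)$ for the Gram–Schmidt orthonormalization of $v,Av,\dots,A^{K-1}v$. With the signs fixed by this convention, the population basis is

$$\Phi_K=(\phi_1,\dots,\phi_K)=\Phi(\Gamma,w).\tag{2}$$

We regard a $K$-tuple $T=(T_1,\dots,T_K)$ of functions as a linear map from $\mathbb R^K$ to $L_2[0,1]$, with norm $\|T\|_F^2=\sum_k\|T_k\|^2$ and the corresponding inner product.

In the Gaussian location model, (2) agrees with sequential maximization of a quantile covariance. Suppose that $x=1$, $z$ is Gaussian, and the error is independent of $z$ with a positive density. Then $y-\langle z,\gamma^{(k)}\rangle$ is independent of the first $k$ scores, so $\gamma^{(k)}$ is also the quantile regression slope on those scores. Let $\psi(u)=\tau-1\{u<0\}$. By Stein's identity, the covariance of $z$ with $\psi$ of the residual is a positive multiple of $\Gamma(\gamma-\gamma^{(k)})$. Thus, up to sign, $\phi_{k+1}$ maximizes the quantile covariance of Li, Li and Tsai (2015). Our theorems do not require this special model.

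## 3 Identified Alternative Partial Quantile Regression

Let $(y_i,x_i,z_i)$, $i\le n$, be independent copies of $(y,x,z)$. Let

$$\hat\Gamma=n^{-1}\sum_i(z_i-\bar z)\otimes(z_i-\bar z),$$

with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and a complete orthonormal eigenbasis $(\hat e_j)$.

**Finite Smoothing.** Let $\rho_{\tau,0}(u)=u\psi(u)$ be the check loss. For $\nu>0$, let $\rho_{\tau,\nu}$ be any convex function whose derivative equals $\psi(u)$ for $|u|>\nu$. This includes the generalized Huber function of Chen (2007) used in APQR.

**The Working Space.** In place of a fixed grid we use the growing space $\mathcal S_d=\operatorname{span}(\hat e_1,\dots,\hat e_d)$, with orthogonal projection $\hat\Pi$. The APQR criterion for columns $c_k\in\mathcal S_d$ is

$$\sum_{i=1}^n\rho_{\tau,\nu}\Big(y_i-x_i^Tu-\Big\langle z_i,\sum_kc_k\Big\rangle\Big).\tag{3}$$

Minimizing (3) determines only $\tilde\gamma=\sum_kc_k$. For $\nu=0$ and $x=1$ this sum is the estimator of Kato (2012). We separate the columns by the sample version of (2).

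**Algorithm 1 (for a preset $K$).**

1. *Fit:* minimize (3) and retain $\tilde\gamma$.
2. *Identify:* set $\hat w=\hat\Gamma\tilde\gamma$ and $\hat\Phi_K=(\hat\phi_1,\dots,\hat\phi_K)=\Phi(\hat\Gamma,\hat w)$.
3. *Project:* use the scores $\langle z_i,\hat\phi_k\rangle$, $k\le K$, as the reduced covariates.

If step 2 is continued until it terminates, the columns $\langle\tilde\gamma,\hat\phi_k\rangle\hat\phi_k$ sum to $\tilde\gamma$. Hence $\hat\Phi_K$ gives the first $K$ directions of an exact minimizer of (3). If fewer than $K$ directions exist, let $\hat\Phi_K$ be any fixed orthonormal tuple.

## 4 Asymptotic Properties

Write $\varepsilon=y-Q_\tau(y\mid x,z)$. We assume the following for a constant $M$.

**(A1)** The conditional density $f(\cdot\mid x,z)$ of $\varepsilon$ is bounded by $M$ and $M$-Lipschitz, and $f(0\mid x,z)\ge1/M$.

**(A2)** If $U$ is a coordinate of $x$ or a standardized score $\langle z,e_j\rangle/\sqrt{\lambda_j}$, then $E\exp(|U|/M)\le2$. For all $u$ and $g$,
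$$E(x^Tu+\langle z,g\rangle)^2\ge M^{-1}(|u|^2+\langle g,\Gamma g\rangle).$$

**(A3)** For some $a,b>1$ with $a+2b>5$, and all $j$,
$$M^{-1}j^{-a-1}\le\lambda_j-\lambda_{j+1}\le Mj^{-a-1},\qquad M^{-1}j^{-b}\le|\gamma_j|\le Mj^{-b}.$$

**(A4)** $d/n^{1/(a+2b-1)}\to\infty$, $d=o(n^{1/4}/\log n)$, and $0\le\nu=o(n^{-1/2})$.

The scores need not be independent. The choice $d=\lceil n^{1/4}/\log^2n\rceil$, $\nu=0$ satisfies (A4) for every admissible $(a,b)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M,a,b,p,\tau$.

**Score and Information.** Put $f_i=f(0\mid x_i,z_i)$ and

$$X_i=\big(x_i,\ (\hat\lambda_j^{-1/2}\langle z_i-\bar z,\hat e_j\rangle)_{j\le d}\big),\qquad S_n=\frac1n\sum_iX_iX_i^T,\qquad H_n=\frac1n\sum_if_iX_iX_i^T.$$

Define $\Lambda:\mathbb R^p\times\mathbb R^d\to L_2[0,1]$ by $\Lambda(u,h)=\sum_{j\le d}\hat\lambda_j^{1/2}h_j\hat e_j$, and set

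$$\xi_n=\Lambda H_n^{-1}\frac1n\sum_i\psi(\varepsilon_i)X_i,\qquad \Omega_n=\tau(1-\tau)\Lambda H_n^{-1}S_nH_n^{-1}\Lambda^* .$$

Throughout, "conditional" means conditional on all the covariates. The score $\xi_n$ has conditional mean zero and conditional covariance $\Omega_n/n$. We write $G_n$ for a conditionally Gaussian element with this mean and covariance.

**Proposition 4.1.** *Under (A1)–(A4), $c\hat\Gamma\hat\Pi\le\Omega_n\le C\hat\Gamma\hat\Pi$ with probability tending to one, and*

$$\hat w=\hat\Gamma\gamma+\xi_n+\hat\Gamma^{1/2}r_n,\qquad\|r_n\|=o_P(n^{-1/2}).\tag{4}$$

**Identifiability.** With two or more columns, (3) is unchanged when a function is added to one column and subtracted from another. On a grid of $d$ points, the $Kd\times Kd$ information matrix of Yu, Kong and Mizera (2017) therefore has rank at most $d$. Some additional rule is needed before a normality theorem can apply with $K\ge2$.

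Definition (2) supplies such a rule. By (A2), the conditional quantile determines $w$. By (A3) and Vandermonde's determinant, the vectors $w,\Gamma w,\dots$ are linearly independent. Thus $\Phi_K$ is identified for every $K$.

**Asymptotics.** Write $\phi_k=P_k(\Gamma)w$, where $P_k$ is a polynomial of degree $k-1$. Let $\mathcal Lv$ be the $K$-tuple with entries

$$(\mathcal Lv)_k=P_k(\Gamma)v-\langle P_k(\Gamma)v,\phi_k\rangle\phi_k-2\sum_{l<k}\langle P_k(\Gamma)v,\phi_l\rangle\phi_l .$$

Define

$$J=\lceil K^{1+2/a}\rceil,\qquad\sigma_n^2=\frac{J^{a+2b}}n,\qquad s_n^2=\frac{J^{a+2b-1}}n .$$

Here $\sigma_n$ is the scale of the whole basis error, and $s_n$ is the largest scale of a single contrast.

**Theorem 4.2 (Consistency and exact rate).** *Let $K=K_n\to\infty$.*

1. *Under (A1)–(A4), if $\sigma_n\to0$, then $\|\hat\Phi_K-\Phi_K\|_F=O_P(\sigma_n)$, and $\|\hat\Phi_K-\Phi_K\|_F\ge c\sigma_n$ with probability tending to one. Both statements are uniform over the laws satisfying (A1)–(A3).*
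2. *If $M$ is sufficiently large, then, with no restriction on $\sigma_n$,*
$$\liminf_{n\to\infty}\ \inf_{\check\Phi}\ \sup\ \Pr\big\{\|\check\Phi-\Phi_K\|_F\ge c\min(\sigma_n,1)\big\}\ge\tfrac12 .$$
*The infimum is over all estimators and the supremum is over the laws satisfying (A1)–(A3).*

Uniformly consistent estimation is therefore possible if and only if

$$K=o(K_n^*),\qquad K_n^*=n^{a/\{(a+2)(a+2b)\}}.$$

**Theorem 4.3 (Asymptotic normality).** *Assume (A1)–(A4), $K\to\infty$ and $K=o(K_n^*)$. Then*

$$\|\hat\Phi_K-\Phi_K-\mathcal L\xi_n\|_F=O_P(\sigma_n^2)+o_P(s_n).\tag{5}$$

1. *(Whole basis.) On an extension of the probability space, $G_n$ can be chosen so that*
$$\|\hat\Phi_K-\Phi_K-\mathcal LG_n\|_F=o_P\big(\|\mathcal LG_n\|_F\big).$$
2. *(Contrasts.) Let $v_n(T)$ be the conditional standard deviation of $\langle\mathcal LG_n,T\rangle$. With probability tending to one, $\sup_{\|T\|_F=1}v_n(T)\asymp s_n$. Consider the bounded Lipschitz distance between the conditional law of $\langle\hat\Phi_K-\Phi_K,T_n\rangle/s_n$ and $N(0,v_n(T_n)^2/s_n^2)$. It tends to zero in probability for every nonrandom sequence with $\|T_n\|_F=1$ if and only if*
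$$K^{(a+2)(a+2b+1)/a}=o(n).\tag{6}$$

In particular, under (6),
$$\langle\hat\Phi_K-\Phi_K,T_n\rangle/v_n(T_n)\to N(0,1)$$
in distribution whenever $s_n/v_n(T_n)=O_P(1)$. For Brownian motion and $b=2$, the squared basis error has order $K^{12}/n$, and the two thresholds are $n^{1/12}$ and $n^{1/14}$.

For fixed $K$, the error in $\hat\Gamma$ also enters the limit. Let $V_j$ be the element of the mean-square closure of $\{x^Tu+\langle z,g\rangle\}$ satisfying

$$E\big[f(0\mid x,z)\,V_j\,(x^Tu+\langle z,g\rangle)\big]=\langle e_j,\Gamma g\rangle\quad\text{for all }u,g.$$

By (A1), (A2) and the Riesz representation theorem, $V_j$ exists and $EV_j^2\lesssim\lambda_j$. Put $V=\sum_jV_je_j$.

**Theorem 4.4 (Fixed $K$).** *Under (A1)–(A4), for a fixed law and fixed $K$, $\sqrt n(\hat\Phi_K-\Phi_K)$ converges in distribution in $L_2[0,1]^K$ to a centred Gaussian element. Its covariance is that of*
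$$\Phi'\big(z\otimes z-\Gamma,\ (z\otimes z-\Gamma)\gamma+\psi(\varepsilon)V\big),$$
*where $\Phi'$ is the Fréchet derivative of $\Phi(\cdot,\cdot)$ at $(\Gamma,w)$.*

## 5 Discussions

The threshold $K_n^*$ has a meaning for prediction. The polynomial $q$ in (9) below satisfies $\gamma-q(\Gamma)\gamma\in\operatorname{span}\Phi_K$ and $E\langle z,q(\Gamma)\gamma\rangle^2\lesssim J^{1-a-2b}$. At $K\asymp K_n^*$ this approximation error is $O(n^{-(a+2b-1)/(a+2b)})$, which is Kato's minimax prediction rate. The fPC basis needs of order $n^{1/(a+2b)}$ functions to do as well. The Gaussian approximation in norm thus covers every growing $K$ of smaller order than this prediction scale.

The proof of (5) uses the responses only through (4) and the bound $\Omega_n\le C\hat\Gamma$. In functional mean regression with an intercept and bounded conditional error variance, the sample cross-covariance satisfies both, with $r_n=0$ and $\xi_n=n^{-1}\sum_i\varepsilon_i(z_i-\bar z)$. So (5) holds for ordinary functional PLS too. The minimax lower bound also carries over, since it is proved with Gaussian errors.

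The results concern Algorithm 1, fully observed curves and a single quantile level. They do not describe the sequential algorithm of Yu, Kong and Mizera (2016), or an arbitrary minimizer of (3). The exact exponents depend on the two-sided bounds in (A3). Some lower bound on the coefficients is unavoidable, because the basis does not exist when fewer than $K$ of them are nonzero. We do not know whether $a+2b>5$ can be removed.

## 6 Appendix

Throughout, put

$$\lambda_*=J^{-a}\asymp K^{-a-2},\qquad R=J^{(a+2b-1)/2},\qquad W=(\Gamma+\lambda_*)^{-1/2},\qquad\Delta=\hat\Gamma-\Gamma .$$

Then $s_n=R/\sqrt n$, $\sigma_n=s_n\sqrt J$ and $R\ge J^2$. By (A3), $\lambda_j\asymp j^{-a}$.

Write $\Delta_{ij}=\langle e_i,\Delta e_j\rangle$. We repeatedly use the following facts, valid for $t>0$ and $m\ge2$:

$$\sum_j\frac{\lambda_j}{\lambda_j+t}\lesssim t^{-1/a},\qquad E|\Delta_{ij}|^m\le C_m\Big(\frac{\lambda_i\lambda_j}n\Big)^{m/2},\qquad(\hat\lambda_i-\lambda_j)\langle\hat e_i,e_j\rangle=\langle\hat e_i,\Delta e_j\rangle.\tag{7}$$

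The second follows from (A2) and the Marcinkiewicz–Zygmund inequality. Bounds involving the sample are understood to hold with probability tending to one.

### 6.1 Three deterministic lemmas

We use two classical inequalities. A trigonometric polynomial $g$ of degree $m$ satisfies $\|g'\|_\infty\le m\|g\|_\infty$ (Bernstein). An algebraic polynomial $q$ of degree $m$ satisfies $\|q'\|_\infty\le2m^2B^{-1}\|q\|_\infty$ on $[0,B]$ (Markov).

The upper bounds in the first lemma use an incomplete polynomial in the sense of Lorentz (1977). Its lower bound uses a device from conjugate gradient theory, which is to annihilate the largest eigenvalues first (Hanke, 1995).

**Lemma 6.1.** *Let $t_j\downarrow0$ satisfy $t_j-t_{j+1}\asymp j^{-a-1}$, and let $|w_j|\asymp j^{-a-b}$. Let $P=(P_1,\dots,P_K)$ be the orthonormal polynomials of degrees $0,\dots,K-1$, with positive leading coefficients, for the norm $\|q\|_w^2=\sum_jw_j^2q(t_j)^2$. For all large $K$:*

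1. *$|P(t)|\lesssim R(t+\lambda_*)^{-1/2}$ at every node $t_j$ and on $[0,cK\lambda_*]$;*
2. *$|P'(t)|\lesssim R\lambda_*^{-3/2}$ on $[0,cK\lambda_*]$;*
3. *some polynomial $q_0$ of degree less than $K$ has $\|q_0\|_w=1$ and $q_0\gtrsim R\lambda_*^{-1/2}$ on $[0,c\lambda_*]$.*

*Proof.* For parts 1 and 2 it suffices to bound $q(t)$ and $q'(t)$ for an arbitrary $q$ of degree less than $K$ with $\|q\|_w=1$. Let $B=(LK)^{-a}$, where the constant $L$ is chosen below. For $r\in\{0,1\}$ put

$$g_r(\theta)=q(B\sin^2\theta)\sin^r\theta\,\cos^{2K}\theta .$$

This trigonometric polynomial has degree at most $4K$ and a zero of order at least $2K$ at $\pi/2$. By symmetry, $|g_r|$ attains its maximum at some $\theta_0\in[0,\pi/2]$. Taylor's theorem and Bernstein's inequality give

$$|g_r(\pi/2-u)|\le\|g_r\|_\infty\frac{(4Ku)^{2K}}{(2K)!}\le\|g_r\|_\infty(2eu)^{2K}.$$

Hence $\theta_0\le\pi/2-1/(2e)$.

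Put $\theta_1=\theta_0+1/(16K)$. The interval $[\theta_1,\theta_1+1/(16K)]$ lies in $[1/(16K),\pi/2-1/20]$, and on it $|g_r|\ge\|g_r\|_\infty/2$ by Bernstein's inequality. Its image under $\theta\mapsto B\sin^2\theta$ has length of order $B\theta_1/K$ and consists of points of order $B\theta_1^2$.

Nodes of that size have index of order $j_1=LK\theta_1^{-2/a}$ and spacing of order $B\theta_1^2/j_1$. The image therefore contains at least $cj_1/(K\theta_1)-1$ nodes, with $c$ independent of $L$. Since $j_1/(K\theta_1)\gtrsim L$, we can fix $L$ so that the count is at least $cj_1/(2K\theta_1)$. Keeping only these nodes in $\|q\|_w^2$, and using $j_1\asymp J(K\theta_1)^{-2/a}$, we get

$$1\gtrsim\|g_r\|_\infty^2\frac{j_1^{1-2a-2b}}{K\theta_1^{1+2r}}\asymp\|g_r\|_\infty^2\,J^{1-2a-2b}K^{2r}(K\theta_1)^{3-2r+(4b-2)/a}.$$

The last exponent is positive and $K\theta_1\ge1/16$. Thus $\|g_r\|_\infty^2\lesssim R^2\lambda_*^{-1}K^{-2r}$. As $B\asymp K^2\lambda_*$, this gives

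$$(t+\lambda_*)\,q(t)^2(1-t/B)^{2K}\lesssim R^2\qquad(0\le t\le B).\tag{8}$$

Part 1 follows on $[0,B/K]$, where $(1-t/B)^{2K}\ge1/16$. If $t_j>B/K$, then $j\lesssim K^{1+1/a}$, and

$$(t_j+\lambda_*)q(t_j)^2\lesssim t_j/w_j^2\lesssim K^{(a+1)(a+2b)/a}\le R^2,$$

because $b\ge1$. This completes part 1.

By (8) and Markov's inequality, the derivative of $q(t)(1-t/B)^K$ is $O(R\lambda_*^{-3/2})$ on $[0,B]$. The product rule then gives part 2 on $[0,B/K]$.

For part 3, fix an integer $\ell\ge2+2b/a$ and let $k=\lfloor(K-1)/(\ell+1)\rfloor$. Define a polynomial $U$ of degree $k$, and then $q$, by

$$U(t_k\sin^2\theta)=\frac{\sin(2k+1)\theta}{(2k+1)\sin\theta},\qquad q(t)=U(t)^\ell\prod_{j\le k}(1-t/t_j).\tag{9}$$

Then $\deg q<K$, $q(0)=1$ and $q(t_j)=0$ for $j\le k$. On $[0,t_k]$ we have $|q(t)|\le\min\{1,(C\lambda_*/t)^{\ell/2}\}$. Hence

$$\|q\|_w^2\lesssim\sum_jj^{-2a-2b}\min\{1,(j/J)^{a\ell}\}\lesssim\lambda_*/R^2.$$

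Markov's inequality on $[0,t_k]$ gives $|q'|\lesssim1/\lambda_*$, so $q\ge1/2$ on $[0,c\lambda_*]$. Take $q_0=q/\|q\|_w$. ∎

The next lemma is a standard perturbation bound for the QR factorization; compare Sun (1991). For a symmetric matrix $S$, let $\operatorname{up}(S)$ be its upper triangular part with the diagonal halved.

**Lemma 6.2.** *Let $\Psi$ be an orthonormal $K$-tuple and let $\|E\|_F\le1/20$. The Gram–Schmidt orthonormalization of $\Psi+E$ exists and equals*

$$\Psi+E-\Psi\operatorname{up}(\Psi^*E+E^*\Psi)+O(\|E\|_F^2)$$

*in the norm $\|\cdot\|_F$, with an absolute constant.*

*Proof.* Put $S=\Psi^*E+E^*\Psi+E^*E$, so that $\|S\|_F\le1/8$. The map $X\mapsto\operatorname{up}(S-X^TX)$ is a contraction of the ball $\|X\|_F\le2\|S\|_F$ into itself. At its fixed point, $I+X$ is upper triangular with positive diagonal, and $(I+X)^T(I+X)=I+S$. The orthonormalization is therefore $(\Psi+E)(I+X)^{-1}$. Expanding this product proves the claim. ∎

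Take $\Psi=\Phi_K$ and $E=P(\Gamma)v:=(P_k(\Gamma)v)_{k\le K}$. Then $\Psi^*E$ is symmetric, so the linear term in Lemma 6.2 is $\mathcal Lv$. In particular, $\Phi_K^*\mathcal Lv$ is skew-symmetric, and Lemma 6.1 gives

$$\|\mathcal Lv\|_F\le3\|P(\Gamma)v\|_F\lesssim R\|Wv\|.\tag{10}$$

The third lemma uses the Vandermonde structure of Krylov spaces, which Blazère, Gamboa and Loubes (2014) used to describe PLS residuals. Its bound does not depend on the starting vector.

**Lemma 6.3.** *Let $De_j=t_je_j$ with $t_j\downarrow0$ strictly, and let $v$ have at least $K$ nonzero coordinates. Suppose that*

$$\kappa=\sup_{|S|\le K}\ \sum_{i,j\in S,\ i<j}\Big|\log\frac{t_i-t_j}{\lambda_i-\lambda_j}\Big|\le1 .$$

*Then $\|\Phi(D,v)-\Phi(\Gamma,v)\|_F\lesssim\sqrt K\,\kappa$.*

*Proof.* Let $u_k$ and $u_k'$ be the columns of $\Phi(\Gamma,v)$ and $\Phi(D,v)$. The exterior product $\omega_k=u_1\wedge\dots\wedge u_k$ is the normalization of $v\wedge\Gamma v\wedge\dots\wedge\Gamma^{k-1}v$. The coordinate of the latter at a set $S$ of size $k$ is

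$$\prod_{i\in S}v_i\prod_{i,j\in S,\ i<j}(\lambda_j-\lambda_i).$$

Replacing $\Gamma$ by $D$ multiplies each coordinate by a factor in $[e^{-\kappa},e^\kappa]$. Hence $\omega_k'=u_1'\wedge\dots\wedge u_k'$ satisfies $\|\omega_k'-\omega_k\|\le e^{2\kappa}-1$.

For every vector $h$ we have $\langle u_k,h\rangle=\langle\omega_k,\omega_{k-1}\wedge h\rangle$, with $\omega_0=1$, and likewise with primes. Since $\|\omega\wedge h\|\le\|\omega\|\|h\|$ for every exterior vector $\omega$, it follows that $\|u_k'-u_k\|\le2(e^{2\kappa}-1)$. Sum the squares over $k$. ∎

### 6.2 Proof of Proposition 4.1

This is a Bahadur expansion in growing dimension, of the type studied by He and Shao (2000).

*The design.* Put $W_d=(\Gamma+\lambda_d)^{-1/2}$. By (7), $\|W_d\Delta W_d\|_{HS}=O_P(d/\sqrt n)=o_P(1)$. The min–max principle gives $\hat\lambda_d\ge\lambda_d/2$ and $\hat\lambda_{d+1}\le2\lambda_d$. Consequently, uniformly in $g\in\mathcal S_d$,

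$$\|W_d^{-1}g\|^2\lesssim\langle g,\hat\Gamma g\rangle,\qquad\langle g,\Gamma g\rangle=(1+o_P(1))\langle g,\hat\Gamma g\rangle.\tag{11}$$

The sample cross-moments of $x$ with $(x,W_d(z-\bar z))$ differ in norm from the population cross-moments of $x$ with $(x,W_dz)$ by $O_P(\sqrt{d/n})$. With (11), (A1) and (A2), this shows that the eigenvalues of $S_n$ and $H_n$ lie in $[c,C]$. Since $\Lambda\Lambda^*=\hat\Gamma\hat\Pi$, the bounds on $\Omega_n$ follow.

By (11), $|X_i|\lesssim|x_i|+\|W_d(z_i-\bar z)\|$. By (A2) and Minkowski's inequality, the $L^m$ norm of the right side is at most $Cm\sqrt d$. Taking $m=\log n$ gives

$$B_n:=\max_i|X_i|\lesssim\sqrt d\log n.\tag{12}$$

*The approximation error.* If $\lambda_j\ge4\lambda_d$, the identity in (7) gives

$$\|\hat\Gamma^{1/2}(I-\hat\Pi)e_j\|\lesssim\sqrt{\lambda_d}\,\|\Delta e_j\|/\lambda_j.$$

The right side has expectation $O(\sqrt{\lambda_d/(n\lambda_j)})$. Moreover, $\sum_{j\le d}|\gamma_j|\sqrt{\lambda_d/\lambda_j}\to0$ by dominated convergence, as $b>1$. The part $\gamma'$ of $\gamma$ on the other indices has $E\langle\gamma',\hat\Gamma\gamma'\rangle\lesssim d^{1-a-2b}=o(1/n)$. Thus

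$$\|\hat\Gamma^{1/2}(I-\hat\Pi)\gamma\|=o_P(n^{-1/2}).\tag{13}$$

We can therefore write $y_i=X_i^T\vartheta+m_i+\varepsilon_i$. Here $\vartheta$ represents the slope $\hat\Pi\gamma$, and $m_i=\langle z_i-\bar z,(I-\hat\Pi)\gamma\rangle$ satisfies $n^{-1}\sum_im_i^2=o_P(1/n)$.

*The score.* Condition on the covariates. Let $\psi_\nu$ denote any subgradient of $\rho_{\tau,\nu}$, and put $r=L\sqrt{d/n}$ for a fixed $L$. For $|h|\le r$, $|v|=1$ and $|\delta_i|\le1/n$, consider

$$Y_i=(X_i^Tv)\{\psi_\nu(\varepsilon_i+m_i-X_i^Th+\delta_i)-\psi(\varepsilon_i)\}.$$

We have $|Y_i|\le B_n$. By (A1), the conditional moments satisfy

$$EY_i^2\lesssim(X_i^Tv)^2(|X_i^Th|+|m_i|+\nu+1/n),$$
$$|EY_i+f_i(X_i^Tv)(X_i^Th)|\lesssim|X_i^Tv|\{(X_i^Th)^2+|m_i|+\nu+1/n\}.$$

By the Cauchy–Schwarz inequality, the averages of the right sides are $O(B_nr)$ and $O(B_nr^2)+o_P(n^{-1/2})$, respectively.

Take an $n^{-2}$-net for $h$ and a $1/2$-net for $v$. Together they have $\exp(O(d\log n))$ points. Since $\psi_\nu$ is monotone and $B_nn^{-2}<1/n$, the choices $\delta_i=\pm\operatorname{sgn}(X_i^Tv)/n$ at a net point bracket the values at all neighbouring $h$, whichever subgradients are selected. Bernstein's exponential inequality and a union bound control the deviations of all these averages from their means by

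$$O_P\Big(\sqrt{B_nrd\log n/n}+B_nd\log n/n\Big).$$

By (12) and (A4), this quantity and $B_nr^2$ are $o_P(n^{-1/2})$.

Put $\zeta=n^{-1}\sum_i\psi(\varepsilon_i)X_i=O_P(\sqrt{d/n})$. We have shown that, uniformly in $|h|\le r$, every subgradient of the average loss at $\vartheta+h$ equals $H_nh-\zeta+o_P(n^{-1/2})$. For large $L$, its inner product with $h$ is positive on $|h|=r$ with probability arbitrarily close to one. By convexity, every minimizer $\vartheta+\hat h$ then lies inside this ball, and so $\hat h=H_n^{-1}\zeta+o_P(n^{-1/2})$.

Finally, $\hat w=\hat\Gamma\hat\Pi\gamma+\Lambda\hat h$, and $\Lambda$ is $\hat\Gamma^{1/2}$ composed with a contraction. Together with (13), this proves (4). ∎

### 6.3 Proof of expansion (5)

We pass from $\Phi(\hat\Gamma,\hat w)$ to $\Phi(D,w+\xi_n)$ for a suitable diagonal operator $D$. We then pass to $\Phi(\Gamma,w+\xi_n)$ and linearize. Note that $\sigma_n\to0$ implies $J^5=o(n)$.

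*Step 1: eigenvalues.* By (7), $\eta:=\|W\Delta W\|_{HS}=O_P(J/\sqrt n)$, so $J\eta=o_P(1)$. Since $\pm\Delta\le\eta(\Gamma+\lambda_*)$,

$$\tfrac12(\Gamma+\lambda_*)\le\hat\Gamma+\lambda_*\le2(\Gamma+\lambda_*),\qquad|\hat\lambda_j-\lambda_j|\le\eta(\lambda_j+\lambda_*).\tag{14}$$

Suppose that $i\ne j$ and $k=\min(i,j)\le J$. Then $|\lambda_i-\lambda_j|\gtrsim\lambda_k/k$, whereas $|\hat\lambda_i-\lambda_i|\lesssim\eta\lambda_k$. Hence

$$|\hat\lambda_i-\lambda_j|\gtrsim(\hat\lambda_i+\lambda_j+\lambda_*)/\min(i,j).\tag{15}$$

For $j\le J$, both $\|W\Delta\hat e_j\|$ and $\|W\Delta e_j\|$ are $O(\eta\sqrt{\lambda_j})$. From (7) and (15), $\sum_{l\ne j}\langle\hat e_j,e_l\rangle^2\lesssim J^2\eta^2$, so $|\langle\hat e_j,e_j\rangle|\ge1/2$. Also,

$$\big|(\hat\lambda_j-\lambda_j-\Delta_{jj})\langle\hat e_j,e_j\rangle\big|=\Big|\sum_{l\ne j}\frac{\langle\hat e_j,\Delta e_l\rangle\Delta_{lj}}{\hat\lambda_j-\lambda_l}\Big|\lesssim J\|W\Delta\hat e_j\|\|W\Delta e_j\|\lesssim J\eta^2\lambda_j .$$

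Using (7) with a large moment, we obtain, for every fixed $\epsilon>0$,

$$\delta:=\max_{j\le J}|\hat\lambda_j/\lambda_j-1|=O_P(J^\epsilon/\sqrt n+J^3/n).$$

Next, $2+3a/(a+2)<a+2b-1$. For $a\le4$ the left side is at most $4$, and for $a>4$ it is less than $5<a+1$. Therefore $JK^{3/2}\log K\lesssim RJ^{-c}$. Taking $\epsilon<c$ and using $R\ge J^2$ gives

$$\delta JK^{3/2}\log K=o_P(s_n)+o_P(\sigma_n^2).\tag{16}$$

Define $De_j=t_je_j$, where $t_j=\hat\lambda_j$ for $j\le J$ and $t_j=\lambda_j$ for $j>J$. By (14), these nodes satisfy the hypotheses of Lemma 6.1 with uniform constants. Let $Q=(Q_1,\dots,Q_K)$ be their orthonormal polynomials for the weights $w_j$. Then $Q(D)w$ is an orthonormal tuple, and $Q$ depends on the data only through the covariates.

*Step 2: differences of polynomials.* Put $F(t)=tQ(t)$, and let $\mu_{ij}^+$ and $\mu_{ij}^-$ be the larger and smaller of $\hat\lambda_i+\lambda_*$ and $\lambda_j+\lambda_*$. For all $i,j$,

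$$|Q(\hat\lambda_i)-Q(t_j)|\lesssim\frac{RJ|\hat\lambda_i-\lambda_j|}{\mu_{ij}^+\sqrt{\mu_{ij}^-}},\qquad|F(\hat\lambda_i)-F(t_j)|\lesssim\frac{Rj|\hat\lambda_i-\lambda_j|}{\sqrt{\mu_{ij}^+}}.\tag{17}$$

To check this, note that $\hat\lambda_i$ is a node when $i\le J$ and lies in $[0,C\lambda_*]$ otherwise. There are three cases.

- If $i=j\le J$, the left sides vanish.
- If $i\ne j$ and $\min(i,j)\le J$, Lemma 6.1(1) bounds them by $CR/\sqrt{\mu^-_{ij}}$ and $CR\sqrt{\mu^+_{ij}}$. Now apply (15).
- If $i,j>J$, then $t_j=\lambda_j$ and both arguments lie in $[0,C\lambda_*]$. Integrate the derivatives, using Lemma 6.1(1) and (2).

*Step 3: replacing $\hat\Gamma$ by $D$.* By (4),

$$Q(\hat\Gamma)\hat w-Q(D)(w+\xi_n)=E_1+E_2+E_3+E_4,$$

where

$$E_1=\{F(\hat\Gamma)-F(D)\}\gamma,\qquad E_2=\{Q(\hat\Gamma)-Q(D)\}\xi_n,$$
$$E_3=Q(\hat\Gamma)\hat\Gamma^{1/2}r_n,\qquad E_4=Q(D)(D-\Gamma)\gamma .$$

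For $E_1$, put $A_j=\|\{F(\hat\Gamma)-F(t_j)\}e_j\|_F$, so that $\|E_1\|_F\le\sum_j|\gamma_j|A_j$. Expanding $e_j$ in the basis $(\hat e_i)$ and using (7), (17) and (14) gives

$$A_j\lesssim Rj\|(\hat\Gamma+\lambda_j+\lambda_*)^{-1/2}\Delta e_j\|\lesssim Rj\|(\Gamma+\lambda_j)^{-1/2}\Delta e_j\|.$$

The last norm has expectation $O(\sqrt{j\lambda_j/n})$. Thus $\sum_{j>j_0}|\gamma_j|A_j$ is bounded by a variable with expectation

$$O\Big(s_n\sum_{j>j_0}j^{(3-a-2b)/2}\Big).$$

The series converges because $a+2b>5$.

Now fix $j$. At the nodes, $|F(t_i)|\lesssim\min(Ri^{-a/2},i^b)$, by Lemma 6.1(1) and $|Q(t_i)|\le1/|w_i|$. On $[0,C\lambda_*]$ we have $|F|\lesssim R\sqrt{\lambda_*}$. Hence $|F|=o(R)$ uniformly on the spectra of $D$ and $\hat\Gamma$. The term $i=j$ in $A_j$ vanishes, and $\sum_{i\ne j}\langle\hat e_i,e_j\rangle^2=O_P(1/n)$ by (7) and (15). So $A_j=o_P(s_n)$. Letting $n\to\infty$ and then $j_0\to\infty$ gives $\|E_1\|_F=o_P(s_n)$.

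For $E_2$, use $\Omega_n\le C\hat\Gamma$, followed by (17), (7) and (14). The conditional expectation of $\|E_2\|_F^2$ is at most

$$\frac Cn\sum_{i,j}\hat\lambda_i|Q(\hat\lambda_i)-Q(t_j)|^2\langle\hat e_i,e_j\rangle^2\lesssim s_n^2J^2\sum_{i,j}\frac{\langle\hat e_i,\Delta e_j\rangle^2}{(\hat\lambda_i+\lambda_*)(\lambda_j+\lambda_*)}\lesssim s_n^2J^2\eta^2 .$$

Thus $\|E_2\|_F=o_P(s_n)$. Lemma 6.1(1) gives $\|E_3\|_F\lesssim R\|r_n\|=o_P(s_n)$. Finally, $\|E_4\|_F\le\delta\|Q(D)w\|_F=\delta\sqrt K$, which is covered by (16).

Since $\operatorname{tr}(W\hat\Gamma W)=O_P(J)$,

$$\|Q(D)\xi_n\|_F+\|P(\Gamma)\xi_n\|_F\lesssim R\|W\xi_n\|=O_P(\sigma_n).\tag{18}$$

The Gram–Schmidt orthonormalizations of $Q(\hat\Gamma)\hat w$ and $Q(D)(w+\xi_n)$ are $\hat\Phi_K$ and $\Phi(D,w+\xi_n)$, because $Q_k$ has degree $k-1$ and a positive leading coefficient. Apply Lemma 6.2 to each, with $\Psi=Q(D)w$. Both exist, and

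$$\|\hat\Phi_K-\Phi(D,w+\xi_n)\|_F=O_P(\sigma_n^2)+o_P(s_n).$$

*Step 4: replacing $D$ by $\Gamma$.* For $i<j$ we have $\lambda_i-\lambda_j\gtrsim i^{-a-1}\min(j-i,i)$. Only the first $J$ nodes have moved, so

$$\Big|\frac{t_i-t_j}{\lambda_i-\lambda_j}-1\Big|\lesssim\delta\Big(1+\frac J{j-i}\Big)=o_P(1).$$

Summing over the pairs in a set of at most $K$ indices gives $\kappa\lesssim\delta JK\log K$. By Lemma 6.3 and (16),

$$\|\Phi(D,w+\xi_n)-\Phi(\Gamma,w+\xi_n)\|_F=o_P(s_n)+o_P(\sigma_n^2).$$

Lastly, $\Phi(\Gamma,w+\xi_n)$ is the orthonormalization of $\Phi_K+P(\Gamma)\xi_n$. By Lemma 6.2 and (18), it equals $\Phi_K+\mathcal L\xi_n+O_P(\sigma_n^2)$. This proves (5). ∎

### 6.4 Proof of Theorem 4.3, parts 1 and 2

*Size of the Gaussian term.* Apply Lemma 6.1 with $t_j=\lambda_j$, and write $q_0=\sum_k\alpha_kP_k$ with $|\alpha|=1$. Fix an integer $L_0\ge2$ so large that Lemma 6.1(3) applies to $\lambda_j$ for every $j$ in

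$$\mathcal B=\{j:L_0J<j\le2L_0J\}.$$

Let $\mathcal U$ consist of the vectors in $\operatorname{span}(e_j:j\in\mathcal B)$ that are orthogonal to $\phi_1,\dots,\phi_K$. Its dimension is at least $L_0J-K\ge J$. For $u\in\mathcal U$,

$$\langle u,(\mathcal LG_n)\alpha\rangle=\langle q_0(\Gamma)u,G_n\rangle.$$

For $h$ supported on $\mathcal B$, Proposition 4.1 gives

$$\langle h,\Omega_nh\rangle\gtrsim\langle h,\hat\Gamma h\rangle-\hat\lambda_{d+1}\|h\|^2\gtrsim\lambda_*\|h\|^2,$$

because $\eta=o_P(1)$ and $d/J\to\infty$. The projection of $(\mathcal LG_n)\alpha$ onto $\mathcal U$ therefore has conditional covariance at least $cs_n^2I$. This shows that $\sup_Tv_n(T)\gtrsim s_n$. Comparison with a $\chi_J^2$ variable also gives

$$\|\mathcal LG_n\|_F\ge\|(\mathcal LG_n)\alpha\|\ge c\sigma_n\tag{19}$$

with probability tending to one. The bound $\sup_Tv_n(T)\lesssim s_n$ follows from (10) and $\|W\Omega_nW\|\lesssim1$.

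*Part 1.* We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $Y_i$ be independent centred vectors in $\mathbb R^k$, let $t>0$, and put $A=kt^{-3}\sum_iE|Y_i|^3$. Then there is a centred Gaussian vector $Z$ with the covariance of $\sum_iY_i$ such that

$$\Pr\Big(\Big|\sum_iY_i-Z\Big|>3t\Big)\le CA(1+|\log A|/k).$$

Apply this conditionally to the first $k=LJ$ coordinates of $\sqrt nW\xi_n$, with $L=\lceil\log n\rceil$ and $t=\sqrt J/L$. Since $\|W\Lambda\|\lesssim1$, we have $|Y_i|\lesssim B_n/\sqrt n$ and $\sum_iE|Y_i|^2\lesssim k$. Hence $A\lesssim L^5B_n\sqrt{J/n}\to0$.

Extend the resulting Gaussian vector to $\sqrt nWG_n$ by sampling the other coordinates from their conditional law. For both $\sqrt nW\xi_n$ and $\sqrt nWG_n$, those coordinates have total conditional second moment at most

$$C\lambda_*^{-1}\sum_{j>LJ}\langle e_j,\hat\Gamma e_j\rangle=O_P(JL^{1-a})=o_P(J).$$

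By (10), $\|\mathcal L(\xi_n-G_n)\|_F=o_P(\sigma_n)$. Together with (5), this gives

$$\|\hat\Phi_K-\Phi_K-\mathcal LG_n\|_F=o_P(\sigma_n).\tag{20}$$

Part 1 follows from (19) and (20).

*Part 2.* Condition (6) is equivalent to $\sigma_n^2=o(s_n)$. When it holds, (5) allows us to replace $\hat\Phi_K-\Phi_K$ by $\mathcal L\xi_n$. Conditionally, $\langle\mathcal L\xi_n,T_n\rangle/s_n$ is a sum of independent centred variables with bounded total variance. Each is bounded by $CB_n/\sqrt n\to0$. Lindeberg's theorem gives the normal approximation.

For the converse, take $T_n=(\alpha_k\Phi_K\alpha)_{k\le K}$, which is nonrandom and has norm one. Since $\Phi_K^*\mathcal Lv$ is skew-symmetric, $v_n(T_n)=0$. Both $\hat\Phi_K\alpha$ and $\Phi_K\alpha$ are unit vectors. By (19) and (20),

$$\langle\hat\Phi_K-\Phi_K,T_n\rangle=-\tfrac12\|(\hat\Phi_K-\Phi_K)\alpha\|^2\le-c\sigma_n^2$$

with probability tending to one. The normal approximation for this sequence therefore forces $\sigma_n^2=o(s_n)$. ∎

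### 6.5 Proof of Theorem 4.2

The upper bound in part 1 follows from (5), (10) and (18). The lower bound follows from (19) and (20). All the estimates used depend on the law only through the constants in (A1)–(A3), which gives uniformity.

For part 2, let $z$ be Gaussian with $\lambda_j=j^{-a}$. Let $\varepsilon$ be a standard normal variable minus its $\tau$-quantile, and let any nonconstant coordinates of $x$ be standard normal, all independent. Take $\beta=0$. For $\omega\in\{0,1\}^{\mathcal B}$, extended by zero outside $\mathcal B$, put

$$\gamma_j^\omega=j^{-b}(1+h\omega_j),\qquad h=c_0\min(\sigma_n,1),\qquad0<c_0\le1.$$

These laws satisfy (A1)–(A3) for large $M$, and Lemma 6.1 holds for them with common constants. Write $w^\omega$, $\Phi^\omega$ and $\Pi^\omega$ for the starting vector, the basis and the projection onto its span. By Lemma 6.1(1),

$$\sum_{j\in\mathcal B}\|\Pi^\omega e_j\|^2\lesssim\frac{R^2}{\lambda_*}\sum_{j\in\mathcal B}j^{-2a-2b}\lesssim L_0^{1-2a-2b}.$$

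Enlarge the constant $L_0$ so that this sum is at most $1/2$.

Given $\omega$ and $\omega'$, let $q_0$ be the polynomial of Lemma 6.1(3) for $w^\omega$. Put $v=q_0(\Gamma)w^\omega$ and $v'=q_0(\Gamma)w^{\omega'}$. These lie in the spans of $\Phi^\omega$ and $\Phi^{\omega'}$, respectively, and $\|v'\|\le2$. Their difference is supported on $\mathcal B$. Writing $|\omega-\omega'|_1$ for Hamming distance, we get

$$4\|\Phi^{\omega'}-\Phi^\omega\|_F^2\ge\|(I-\Pi^\omega)v'\|^2=\|(I-\Pi^\omega)(v'-v)\|^2\ge\tfrac12\|v'-v\|^2\gtrsim h^2|\omega-\omega'|_1/J .$$

The Varshamov–Gilbert lemma provides $N\ge2^{|\mathcal B|/8}$ vertices at pairwise distance at least $|\mathcal B|/8$ (Tsybakov, 2009, Lemma 2.9). Their bases are separated by $ch$. The Kullback–Leibler divergence between any two sample laws is

$$\frac n2\sum_j\lambda_j(\gamma_j^\omega-\gamma_j^{\omega'})^2\lesssim nh^2J^{1-a-2b}\le c_0^2J.$$

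By Fano's inequality, any rule for selecting the vertex has maximal error probability at least $1-(Cc_0^2J+\log2)/\log N$. This exceeds $1/2$ for small $c_0$ and large $n$. Applying it to the vertex whose basis is nearest to $\check\Phi$ proves part 2. ∎

### 6.6 Proof of Theorem 4.4

Write $E_n$ for the sample average and $f_0=f(0\mid x,z)$. We first show that

$$\xi_n=E_n[\psi(\varepsilon)V]+o_P(n^{-1/2}).\tag{21}$$

Let $\mathcal X_n$ be the space of functions $\ell=x^Tu+\langle z,g\rangle$ with $g\in\mathcal S_d$. By definition, $\langle\xi_n,e_j\rangle=E_n[\psi(\varepsilon)\hat V_j]$, where $\hat V_j\in\mathcal X_n$ satisfies

$$E_n[f_0\hat V_j\ell]=\langle e_j,\hat\Gamma g\rangle\qquad(\ell\in\mathcal X_n).$$

The conditional second moment of $\sqrt n$ times the error in (21) is $\tau(1-\tau)\sum_jE_n(\hat V_j-V_j)^2$. Proposition 4.1 gives $E_n\hat V_j^2\lesssim\langle e_j,\hat\Gamma e_j\rangle$. The sum over $j>j_0$ is thus bounded by a variable with expectation $O(\sum_{j>j_0}\lambda_j)$, and it suffices to treat a fixed $j$.

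Given $\epsilon>0$, choose $v=x^Tu_0+\langle z,g_0\rangle$ with $E(v-V_j)^2\le\epsilon^2$. Let $v'\in\mathcal X_n$ be obtained by replacing $g_0$ with $\hat\Pi g_0$. Then

$$E_n(v-v')^2\le(\hat\lambda_{d+1}+\|\bar z\|^2)\|g_0\|^2=o_P(1).$$

If $\ell\in\mathcal X_n$ and $E_n\ell^2=1$, the design bounds of Section 6.2 give $|u|+\|W_d^{-1}g\|\lesssim1$. Second moment bounds for $(E_n-E)[f_0v(x,W_dz)]$ and $W_d\Delta e_j$ then show that, uniformly in such $\ell$,

$$|(E_n-E)[f_0v\ell]|+|\langle e_j,\Delta g\rangle|=O_P(\sqrt{d/n}).$$

The defining equations of $V_j$ and $\hat V_j$ now yield $|E_n[f_0(\hat V_j-v')\ell]|\le C\epsilon+o_P(1)$. Taking $\ell$ proportional to $\hat V_j-v'$ and using $f_0\ge1/M$ gives $E_n(\hat V_j-V_j)^2\le C\epsilon^2+o_P(1)$. Since $\epsilon$ is arbitrary, (21) follows.

By (4) and (21), $(\hat\Gamma,\hat w)$ is asymptotically linear with the square-integrable influence function

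$$\big(z\otimes z-\Gamma,\ (z\otimes z-\Gamma)\gamma+\psi(\varepsilon)V\big),$$

where operators carry the Hilbert–Schmidt norm. The map $\Phi$ is a polynomial map followed by the orthonormalization of $K$ linearly independent vectors, so it is Fréchet differentiable at $(\Gamma,w)$. The Hilbert space central limit theorem and the delta method complete the proof. ∎
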